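# The Optimal Price of Anarchy Is the Limit of Uncoupled Design in Large Cost-Sharing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cost-sharing games, the local and anonymous distribution rule with the smallest price of anarchy can be computed by a linear program of Chandan, Paccagnan and Marden. We prove that the value of this program limits a far larger class of methods. Fix the number of agents and a positive cost function, and allow arbitrary sets of resources as actions. As the number of resources of comparable value grows, no design of agents' costs improves on this value by more than a vanishing amount, unless an agent's cost depends on the action sets of the other agents. The costs may otherwise be global, nonseparable and nonanonymous. The same limit holds for every distributed algorithm in which agents observe only each other's actions and must settle from any initial state, whatever its memory, private randomness and running time. For costs $j^d$, with $d$ large and sufficiently many agents, the limit exceeds the best polynomial-time ratio (the Bell number) by the unbounded factor $2^{(1-\ln 2+o(1))d/\ln d}$. In this regime, on identical resources, messages that must also settle and have length sublinear in the number of resources recover at most a factor $O(d/\ln d)$ of the loss.

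## I. Introduction

Vehicle fleets, communication networks and computing clusters consist of many agents drawing on common resources. The options available to an agent, such as its feasible routes, are usually known only to that agent and may change without notice. A control scheme for such a system should reach a good allocation without collecting these options in one place, and should do so from whatever state it finds itself in.

Game design is a standard way of meeting these requirements. Each agent receives a cost function, and a learning rule leads the agents to a Nash equilibrium. The approximation ratio of the resulting algorithm is bounded by the price of anarchy of the game, so the designer looks for the cost functions that make this quantity smallest.

Chandan, Paccagnan and Marden [1] solved this problem for *distribution rules*, under which an agent pays, for each resource it uses, a charge determined by the number of users. These rules are a very small part of the design space. A footnote in [1] suggests that nonanonymous costs would do no better, and the authors point out that optimal design in a general context remains out of reach. One may also ask whether it is a restriction to use a game at all.

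We show that, in the worst case over action sets and in large systems, neither restriction costs anything. The optimal distribution rule is as good as any design that does not use the other agents' action sets. It is also as good as any self-stabilizing algorithm in which the agents interact only through the allocation.

### A. Problem Formulation

Let $N=\{1,\dots,n\}$ be the set of agents. Let $c$ be a cost function with $c(0)=0$ and $c(j)>0$ for $j\in N$. A *system* is a set $\mathcal R$ of $m$ resources with values $v_r>0$. We write

$$V=\sum_{r}v_r,\qquad m_v=\frac{V^2}{\sum_r v_r^2}\le m .$$

The quantity $m_v$ is the effective number of resources, and it equals $m$ when all values are equal.

An *instance* gives each agent a nonempty action set $\mathcal A_i\subseteq 2^{\mathcal R}$. An allocation $a=(a_1,\dots,a_n)$ has system cost

$$C(a)=\sum_{r\in\mathcal R}v_r\,c(|a|_r),$$

where $|a|_r$ is the number of agents $i$ with $r\in a_i$. The minimum of $C$ over $\mathcal A_1\times\dots\times\mathcal A_n$ is denoted by $\mathrm{OPT}$. A distribution rule $f$ assigns the costs

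$$J_i(a)=\sum_{r\in a_i}v_r\,c(|a|_r)f(|a|_r).\tag{1}$$

We compare these rules with two larger classes. Members of both may be tailored to $n$, $c$ and the system.

**Definition 1 (Uncoupled design).** An uncoupled design $J$ assigns to each agent $i$ and each possible action set $\mathcal A_i$ an arbitrary function
$$J_i(\,\cdot\,;\mathcal A_i):\mathcal A_i\times(2^{\mathcal R})^{n-1}\to\mathbb R .$$
A feasible allocation $a$ is a (pure) Nash equilibrium if $J_i(a;\mathcal A_i)\le J_i(o_i,a_{-i};\mathcal A_i)$ for all $i$ and all $o_i\in\mathcal A_i$. The price of anarchy $\mathrm{PoA}(J)$ is the supremum of $C(a)/\mathrm{OPT}$ over all instances with $\mathrm{OPT}>0$ and all their Nash equilibria.

An agent's cost may thus depend on the whole allocation, on the names of all agents and resources, and on its own action set. We do not require equilibria to exist, which only strengthens our lower bound.

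**Definition 2 (Self-stabilizing algorithm).** An algorithm with $s$-bit messages assigns to each agent $i$ and each $\mathcal A_i$ a countable set of states and a transition rule.

- Each state *displays* an action in $\mathcal A_i$ and a message in $\{0,1\}^s$.
- At every step, each agent draws its next state, independently of the other agents. The distribution is determined by its current state and by what the others currently display.

The algorithm is *self-stabilizing* if, for every instance and every initial joint state, the displayed actions and messages are almost surely eventually constant. Its ratio $\mathrm{APX}$ is the supremum of $\mathbb E\,C(a^\infty)/\mathrm{OPT}$ over instances with $\mathrm{OPT}>0$ and over initial states, where $a^\infty$ is the final allocation. When $s=0$ the algorithm is *message-free*.

Arbitrary initial states are essential to this model. With a prescribed start, the agents could display all their actions in turn and then move to an optimum.

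### B. Our Contributions

Let $\rho(n,c)$ be the optimal price of anarchy of distribution rules, as computed in [1]. Let $c_{\max}$ and $c_{\min}$ be the extreme values of $c$ on $N$, and put $\kappa=c_{\max}/c_{\min}$.

- We express $\rho(n,c)$ as an extremal ratio over pairs of random sets satisfying a stationarity condition (Theorem 1).
- We prove that every uncoupled design, and every message-free self-stabilizing algorithm, has ratio at least $(1-\delta)\rho(n,c)$ once $m_v$ exceeds a polynomial in $n$, $\kappa$ and $1/\delta$ (Theorem 2). This is our main result. It needs neither convexity nor monotonicity of $c$, and it has a counterpart for welfare maximization (Corollary 1).
- We give a second lower bound, which holds for self-stabilizing algorithms with messages of up to a small constant times $m_v$ bits (Theorem 3).
- For $c(j)=j^d$, with $d\to\infty$ and $n$ large in terms of $d$, we show that the two bounds differ by a factor $O(d/\ln d)$. Both equal $B_d\,2^{(1-\ln2+o(1))d/\ln d}$, where $B_d=e^{-1}\sum_{j\ge1}j^d/j!$ is the Bell number (Theorem 4).

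The instances behind our lower bounds have at most two actions per agent, but these actions contain many resources. We make no claim about restricted families such as singleton games.

### C. Related Works

Gairing [3] found optimal distribution rules for covering games. The linear programs for general welfare and cost functions are due to [2] and [1], and a version for restricted information networks appears in [11]. A footnote in [2], referring to [3], states that agent-specific charges on each resource bring no improvement.

The closest result to ours is [4, Thm. 1]. It proves optimality of the linear program among mechanisms whose toll on a resource depends only on that resource's cost function and load. The same paper observes that the load balancing instance of [9] keeps its bad equilibrium under every such toll. That observation is a precursor of our stationary pairs. These results concern costs that are additive over resources. They leave room for global information to help, and in other settings it does: knowledge of the network can improve cost-sharing protocols on structured families of games [10].

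If the designer knows all action sets, taxes achieve the ratio $B_d$ for $c(j)=j^d$ with $d$ an integer [5], [6]. The ratio $B_d+\delta$ is attainable in polynomial time [6], [7], and any ratio below $B_d$ is NP-hard to attain [6]. Lower bounds derived from computational hardness, as in [8], therefore stop at $B_d$. For small $d$, the values of $\rho$ computed in [4] are close to $B_d$, and [6] reads this as evidence that local information nearly suffices. Theorem 4 shows that the ratio between the two is in fact unbounded.

The term *uncoupled* comes from Hart and Mas-Colell [12], and self-stabilizing uncoupled dynamics are studied in [13]. Those works ask whether the equilibria of a given game can be reached. Definition 2 is a form of silent stabilization [14]. Viewing a resting configuration as a locally checked certificate, and fooling it by combining pieces of several instances, is standard in that area (see [14], [15]).

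Our analytic tool is reverse hypercontractivity [16], in the logarithmic form used in [17]. Mossel [18] used reverse hypercontractivity for a related purpose, to make several pairwise preferences hold at once.

### D. An illustration of our main result

Take two agents, six resources of unit value and $c(j)=j^2$. Let $\mathcal A_i=\{a_i,o_i\}$, where

$$a_1=\{3,5,6\},\quad o_1=\{1,4,5\},\qquad a_2=\{4,5,6\},\quad o_2=\{2,3,6\}.$$

Then $C(a)=10$ and $C(o)=6$. Exchanging resource $1$ with $3$ and resource $4$ with $6$ swaps $a_1$ with $o_1$ and fixes $a_2$. Agent 2 has a similar symmetry. Any design that ignores the names of resources therefore leaves both agents indifferent at $a$, and has price of anarchy at least $5/3$.

A general design can break these ties, and can do so differently for each agent, each action set and each $a_{-i}$. Its preferences need not be transitive across action sets, and they need not come from a potential. The content of Theorem 2 is that, with enough resources, some instance of approximately this shape has all its ties broken toward $a$.

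The table lists the values of $\rho$ for $c(j)=j^d$ and $n=100$ computed in [4]. By Theorem 2, they are the large-system limits of all uncoupled designs. To get from the first row to the second, a designer needs information about other agents' action sets. No amount of information about the resources and the current allocation is enough.

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $\rho$ | 2.012 | 5.101 | 15.551 | 55.452 | 220.401 | 967.533 |
| $B_d$ | 2 | 5 | 15 | 52 | 203 | 877 |

## II. Characterizing the Optimal Price of Anarchy

In this section, we recall the design program of [1] and give its dual a probabilistic meaning. Let $\mathcal I$ be the set of triples $(x,y,z)$ of nonnegative integers with $1\le x+y+z\le n$. Define

$$\begin{aligned}\rho(n,c)=\min_{F\in\mathbb R^n,\ \rho\in\mathbb R}\ &\rho\\ \text{s.t. }\ &c(x+y)\le\rho\,c(y+z)+xF(x+y)-zF(x+y+1)\quad\forall(x,y,z)\in\mathcal I .\end{aligned}\tag{2}$$

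The values $F(0)$ and $F(n+1)$ appear only with coefficient zero. Up to rescaling and redundant constraints, (2) is the program of [1, Thm. 3]. The constraint $(0,1,0)$ gives $\rho(n,c)\ge1$.

For $S\subseteq N$, let $S_i$ be the indicator of $i\in S$, and let $S_{-i}$ be the vector of the other indicators.

**Definition 3 (Stationary pair).** A pair $(S,T)$ of random subsets of $N$ is *stationary* if, for every $i$, the vector $(T_i,S_{-i})$ has the same distribution as $(S_i,S_{-i})$.

Equivalently, $\mathbb E[T_i\mid S_{-i}]=\mathbb E[S_i\mid S_{-i}]$ for every $i$. A third equivalent form is

$$\mathbb P(S=U\cup\{i\},\,i\notin T)=\mathbb P(S=U,\,i\in T)\qquad\forall i,\ \forall U\subseteq N\setminus\{i\}.\tag{3}$$

One should think of $S$ and $T$ as the users of a random resource at equilibrium and at the optimum. Stationarity says that a unilateral deviation does not change the statistics of the allocation.

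**Theorem 1.** *Let $\rho=\rho(n,c)$.*

*i) (From [1].) Program (2) has an optimal solution $F^*$, which is positive. The rule $f^*=F^*/c$ has price of anarchy at most $\rho$ on every system.*

*ii) We have*
$$\rho=\max\ \frac{\mathbb E\,c(|S|)}{\mathbb E\,c(|T|)},$$
*where the maximum is over stationary pairs with $\mathbb P(T\neq\emptyset)>0$. It is attained by a pair with $\mathbb P(1\in S)=\mathbb P(1\in T)\ge 1/(2n)$.*

*Proof.* The dual of (2) maximizes $\sum_{\mathcal I}\theta(x,y,z)\,c(x+y)$ over $\theta\ge0$, subject to

$$\sum_{\mathcal I}\theta\,c(y+z)=1,\qquad \sum_{x+y=j}x\,\theta=\sum_{x+y=j-1}z\,\theta\quad\forall j\in N.\tag{4}$$

It is feasible, since we may put mass $1/c(1)$ on $(0,1,0)$. Its feasible set is bounded: the first constraint bounds the entries with $y+z\ge1$, and the other constraints sum to $\sum x\theta=\sum z\theta$. Both programs therefore attain the value $\rho$.

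**i)** The constraint $(j,0,0)$ gives $jF^*(j)\ge c(j)>0$. Let $a$ be an equilibrium and $o$ an optimum. For each resource, let $x$, $y$ and $z$ count the agents who use it only in $a$, in both, and only in $o$. Summing the corresponding constraints with weights $v_r$ gives

$$C(a)\le\rho\,C(o)+\sum_i\big[J_i(a)-J_i(o_i,a_{-i})\big]\le\rho\,C(o).$$

**ii)** Given a stationary pair, put $(x,y,z)=(|S\setminus T|,|S\cap T|,|T\setminus S|)$. Summing (3) over all $(i,U)$ with $|U|=j-1$ gives

$$\mathbb E\big[x\,\mathbf 1_{|S|=j}\big]=\mathbb E\big[z\,\mathbf 1_{|S|=j-1}\big].\tag{5}$$

The distribution of $(x,y,z)$, restricted to $\mathcal I$ and divided by $\mathbb E\,c(|T|)$, thus satisfies (4). Hence the ratio is at most $\rho$.

Conversely, draw $(x,y,z)$ with probability proportional to an optimal $\theta$. Choose $S\setminus T$, $S\cap T$ and $T\setminus S$ as uniformly random disjoint sets of these sizes. Then (5) holds. By symmetry, each side of (3) depends only on $|U|$, so (5) implies (3). The pair is therefore stationary, and its ratio is $\rho$. Finally, $S\cup T$ is never empty and $\mathbb E|S|=\mathbb E|T|$, so $\mathbb E|T|\ge1/2$. Symmetry gives $\mathbb P(1\in T)\ge1/(2n)$. ∎

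## III. Optimizing over All Uncoupled Designs and Algorithms

We now turn a stationary pair into a bad instance for an arbitrary design or algorithm. We identify subsets of $\mathcal R$ with points of $\{0,1\}^{\mathcal R}$.

Let $\nu$ be a product distribution on $\{0,1\}^{\mathcal R}$ and let $\varepsilon\in(0,1)$. To *$\varepsilon$-resample* a point $u$ from $\nu$ is to replace each coordinate, independently with probability $\varepsilon$, by a fresh draw from the corresponding marginal of $\nu$. Let $(Qg)(u)$ be the expected value of a function $g$ at the resampled point. The operator $Q$ preserves $\nu$ and is self-adjoint on $L^2(\nu)$. The following inequality is known [16], [17], and we include a short proof in the Appendix.

**Lemma 1.** *If $g:\{0,1\}^{\mathcal R}\to[0,1]$, then $\mathbb E_\nu\ln Qg\ge\varepsilon^{-1}\ln\mathbb E_\nu g$.*

To *sample $(a,o)$ from $(S,T)$*, draw independent copies $(S^r,T^r)$ for $r\in\mathcal R$ and set
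$$a_i=\{r:i\in S^r\},\qquad o_i=\{r:i\in T^r\}.$$

An *acceptance set* for agent $i$ is any set $W_i$ of pairs $(a,o_i)\in(2^{\mathcal R})^n\times2^{\mathcal R}$. Membership will mean that agent $i$, with action set $\{a_i,o_i\}$, is content at $a$. For a sampled pair we write

$$w_i(a)=\mathbb P\big((a,o_i)\in W_i\mid a\big).$$

Since $C(o)$ must be small, the alternatives $o_1,\dots,o_n$ cannot be chosen independently. The next lemma shows that all agents can be made to accept while the correlation between their alternatives is almost preserved.

**Lemma 2.** *Let $(S,T)$ be stationary, let $0<\varepsilon\le\min\{1/2,\mathbb P(1\in S)\}$, and let $L\ge1$. Suppose that*
$$\mathbb P\big(w_i(a)\ge e^{-L}\text{ for all }i\big)\ge e^{-L}\qquad\text{and}\qquad m_v\ge 2nL/\varepsilon^3 .$$
*Then there are allocations $a$ and $o$ such that $(a,o_i)\in W_i$ for all $i$, both $a_1$ and $o_1$ are nonempty, and*
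$$\Big|\frac{C(a)}V-\mathbb E\,c(|S|)\Big|\le\varepsilon c_{\max},\qquad\Big|\frac{C(o)}V-\mathbb E\,c(|T|)\Big|\le2n\varepsilon c_{\max}.$$

*Proof.* Sample $(a,o)$ from $(S,T)$. Conditionally on $a$, each $o_i$ has a product distribution $\nu_i$. Obtain $o_i'$ by $\varepsilon$-resampling $o_i$ from $\nu_i$, with independent randomness for different agents. Let $Q_i$ be the corresponding operator, and let $g_i$ be the indicator of $\{u:(a,u)\in W_i\}$. By Jensen's inequality and Lemma 1,

$$\begin{aligned}\mathbb P\big((a,o_i')\in W_i\ \forall i\mid a\big)&=\mathbb E\Big[\prod_iQ_ig_i(o_i)\,\Big|\,a\Big]\\&\ge\exp\Big(\sum_i\mathbb E_{\nu_i}\ln Q_ig_i\Big)\ge\prod_iw_i(a)^{1/\varepsilon}.\end{aligned}$$

So all agents accept with probability at least $e^{-L-nL/\varepsilon}\ge e^{-2nL/\varepsilon}$.

The pair $(a,o')$ is itself sampled from a pair $(S,T')$, where $\mathbb P(T'\ne T)\le n\varepsilon$ and $\mathbb P(1\in T')=\mathbb P(1\in S)$. In particular,
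$$|\mathbb E\,c(|T'|)-\mathbb E\,c(|T|)|\le n\varepsilon c_{\max}.$$
By Hoeffding's inequality, each of $C(a)$ and $C(o')$ deviates from its mean by more than $\varepsilon c_{\max}V$ with probability at most $2e^{-2\varepsilon^2m_v}$. Each of $a_1$ and $o_1'$ is empty with probability at most $(1-\varepsilon)^m\le e^{-2\varepsilon^2m_v}$. These four events have total probability at most

$$6e^{-2\varepsilon^2m_v}\le6e^{-4nL/\varepsilon}<e^{-2nL/\varepsilon},$$

where the last step uses $2nL/\varepsilon\ge4$. Some outcome $(a,o')$ is therefore accepted by all agents and avoids all four events. ∎

It remains to verify the first hypothesis of Lemma 2. Call $W_i$ *total* if, for all $a_{-i}$ and all $u,u'\subseteq\mathcal R$,

$$\big((u,a_{-i}),u'\big)\in W_i\quad\text{or}\quad\big((u',a_{-i}),u\big)\in W_i .$$

Given a stationary pair $(S,T)$, define its *smoothing* $(S,\hat T)$ as follows. Independently for each $i$, with probability $\varepsilon$, replace $T_i$ by a fresh Bernoulli variable with mean $\mathbb E[S_i\mid S_{-i}]$. The smoothing is stationary, and $\mathbb P(\hat T\neq T)\le n\varepsilon$.

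**Lemma 3.** *Let $(S,T)$ be stationary, let $\varepsilon\in(0,1)$, and put $L=3n\ln(2n)/\varepsilon$. Suppose that every $W_i$ is total, and let $w_i$ be defined by sampling from the smoothing $(S,\hat T)$. Then*
$$\mathbb P\big(w_i(a)\ge e^{-L}\text{ for all }i\big)\ge1/2 .$$

*Proof.* Sample $(a,o,\hat o)$ from independent copies of $(S,T,\hat T)$. Fix $i$, and condition throughout on a value of $a_{-i}$ of positive probability.

By stationarity, $a_i$ and $o_i$ have the same product distribution $\nu$. The point $\hat o_i$ is an $\varepsilon$-resampling of $o_i$ from $\nu$, performed with randomness independent of $(a_i,o_i)$. For each resource, the coordinates of $a_i$ and $\hat o_i$ are Bernoulli variables with equal means, so they are exchangeable. Different resources are independent. Hence $(a_i,\hat o_i)$ has the same distribution as $(\hat o_i,a_i)$.

Let $B$ be the set of points $u$ in the support of $\nu$ with $w_i(u,a_{-i})<e^{-L}$. Put

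$$\beta=\nu(B),\qquad\pi=\mathbb P(a_i\in B,\ \hat o_i\in B),$$

and suppose for a contradiction that $\beta\ge1/(2n)$.

By totality, one of $a_i$ and $\hat o_i$ is accepted against the other. Exchangeability then gives

$$\pi\le2\,\mathbb P\big(a_i\in B,\ (a,\hat o_i)\in W_i\big)\le2\beta e^{-L}.\tag{6}$$

For a bound in the other direction, let $g(u)=\mathbb P(a_i\in B\mid o_i=u)$, with $g=0$ off the support of $\nu$. Then $\mathbb E_\nu g=\beta$ and
$$\pi=\mathbb E_\nu[g\,Q\mathbf 1_B]=\mathbb E_\nu[\mathbf 1_B\,Qg].$$
Using Jensen's inequality, then $\ln Qg\le0$, and then Lemma 1, we obtain

$$\frac\pi\beta\ge\exp\Big(\frac{\mathbb E_\nu[\mathbf 1_B\ln Qg]}\beta\Big)\ge\exp\Big(\frac{\mathbb E_\nu\ln Qg}\beta\Big)\ge\exp\Big(-\frac{\ln(1/\beta)}{\varepsilon\beta}\Big)\ge e^{-2L/3}.$$

Since $e^{L/3}>2$, this contradicts (6). Thus $\beta<1/(2n)$ for every $a_{-i}$, and so $\mathbb P(w_i(a)<e^{-L})<1/(2n)$. A union bound over the agents completes the proof. ∎

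To treat algorithms, fix an allocation $a$ and a vector of messages $\sigma$. For a state $q$ of agent $i$ that displays $(a_i,\sigma_i)$, let $p_i(q)$ be the probability that its display never changes when it is shown $(a_{-i},\sigma_{-i})$ at every step. We say that agent $i$ *rests* at $(a,\sigma)$ if $p_i(q)>0$ for some such $q$. Whether it rests depends on the instance only through $\mathcal A_i$. The next lemma is proved in the Appendix.

**Lemma 4.** *Consider a self-stabilizing algorithm and any instance.*

*i) There is a pair $(a,\sigma)$ at which all agents rest.*

*ii) If all agents rest at $(a,\sigma)$, then there are initial states from which $(a,\sigma)$ is displayed forever with probability arbitrarily close to one.*

We can now prove the main result.

**Theorem 2.** *Let $\rho=\rho(n,c)$ and $\delta\in(0,1)$. On every system with*
$$m_v\ge6n^2\ln(2n)\,\big(8n^2\kappa/\delta\big)^4,$$
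*the following hold, already on instances with at most two actions per agent.*

*i) Every uncoupled design has $\mathrm{PoA}(J)\ge(1-\delta)\rho$.*

*ii) Every message-free self-stabilizing algorithm has $\mathrm{APX}\ge(1-\delta)\rho$.*

*Conversely, on every system, the rule $f^*$ yields both a design and a message-free self-stabilizing algorithm with ratio at most $\rho$.*

*Proof.* For a design, let $W_i$ consist of the pairs $(a,o_i)$ with
$$J_i(a;\{a_i,o_i\})\le J_i(o_i,a_{-i};\{a_i,o_i\}).$$
This set is total, because exchanging $a_i$ and $o_i$ does not change the action set.

For an algorithm, let $W_i$ consist of the pairs $(a,o_i)$ such that agent $i$, with action set $\{a_i,o_i\}$, rests at $a$. To see that this set is total, apply Lemma 4 i) to the instance in which $\mathcal A_i=\{u,u'\}$ and every other agent $l$ has the single action $a_l$.

Take the pair $(S,T)$ of Theorem 1 ii), and put
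$$D=\mathbb E\,c(|T|),\qquad\varepsilon=\frac\delta{8n^2\kappa},\qquad L=\frac{3n\ln(2n)}\varepsilon .$$
We have $D\ge c_{\min}/(2n)$, so $c_{\max}\le2n\kappa D$. We also have $\varepsilon\le1/(2n)\le\mathbb P(1\in S)$, and the hypothesis on the system reads $m_v\ge2nL/\varepsilon^3$.

By Lemma 3, we may apply Lemma 2 to the smoothing $(S,\hat T)$. Since $\mathbb E\,c(|\hat T|)\le D+n\varepsilon c_{\max}$, we obtain $a$ and $o$ with $(a,o_i)\in W_i$ for all $i$ and

$$\begin{aligned}C(a)&\ge V(\rho D-\varepsilon c_{\max})\ge V\rho D\,(1-2n\kappa\varepsilon),\\ C(o)&\le V(D+3n\varepsilon c_{\max})\le VD\,(1+6n^2\kappa\varepsilon).\end{aligned}$$

Consider the instance $\mathcal A_i=\{a_i,o_i\}$. Both actions of agent 1 are nonempty, so $0<\mathrm{OPT}\le C(o)$. Therefore

$$\frac{C(a)}{\mathrm{OPT}}\ge\rho\,(1-8n^2\kappa\varepsilon)=(1-\delta)\rho .$$

For a design, $a$ is a Nash equilibrium of this instance, which proves i). For an algorithm, all agents rest at $a$, and Lemma 4 ii) proves ii).

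For the converse, the statement about designs is Theorem 1 i). For the algorithm, let the state of an agent be its action. An agent who is not playing a best response under $f^*$ switches to one with probability $1/2$, and all other agents stay. Equilibria are absorbing. From any other allocation, exactly one agent moves with probability at least $2^{-n}$, and such a move strictly lowers Rosenthal's potential [19]. This finite Markov chain is therefore absorbed at an equilibrium almost surely, and Theorem 1 i) applies. ∎

The same argument covers the welfare problems of [2]. Suppose that $C$ is to be maximized and that agents maximize utilities. Let $\rho^{\mathrm w}$ be the value of (2) with the minimum replaced by a maximum and the inequalities reversed.

**Corollary 1.** *In the welfare problem, some utilities of the form $\sum_{r\in a_i}v_rF(|a|_r)$ guarantee the fraction $\rho^{\mathrm w}$ of the optimum at every Nash equilibrium. If $\delta>0$ and $m_v$ is large enough in terms of $n$, $c$ and $\delta$, then no uncoupled design and no message-free self-stabilizing algorithm guarantees the fraction $\rho^{\mathrm w}+\delta$.*

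*Proof.* The dual program now minimizes the same objective over (4). The proof of Theorem 1, with the inequalities reversed, gives the guarantee and a stationary pair of ratio $\rho^{\mathrm w}$ with $\mathbb P(1\in T)\ge1/(2n)$. The acceptance sets are again total. The estimates of Lemma 2 are two-sided, so the construction in Theorem 2, with $\varepsilon$ small, gives $C(a)/C(o)<\rho^{\mathrm w}+\delta$. For algorithms, apply Lemma 4 ii). ∎

Messages destroy totality, since an agent may reject both of its actions and say so. A lower bound survives for stationary pairs that arise from a hidden variable.

Let $Z$ take finitely many values in $(0,1)$. Given $Z$, let $X$ be binomial with parameters $n$ and $Z$, and put $\ell(j)=n\,\mathbb E[Z\mid X=j]$. Let $\bar c$ be the lower convex envelope of $c$ on $[0,n]$. Define

$$\tau(n,c)=\sup_Z\frac{\mathbb E\,c(X)}{\mathbb E\,\bar c(\ell(X))}.\tag{7}$$

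**Theorem 3.** *We have $\tau(n,c)\le\rho(n,c)$. For every $\delta\in(0,1)$ there is $\gamma=\gamma(n,c,\delta)>0$ such that, on every system, every self-stabilizing algorithm with $s$-bit messages and $s+1\le\gamma m_v$ has $\mathrm{APX}\ge(1-\delta)\tau(n,c)$.*

*Proof.* Given $Z$, let $S$ and $S'$ be independent sets, each containing every agent independently with probability $Z$. Given $S$, draw a size in $\{0,\dots,n\}$ with mean $\ell(|S|)$ and expected cost $\bar c(\ell(|S|))$. Let $T$ be a uniformly random set of that size. Then

$$\mathbb P(i\in T\mid S)=\frac{\ell(|S|)}n=\mathbb E[Z\mid S]=\mathbb P(i\in S'\mid S).\tag{8}$$

The pair $(S,S')$ is stationary, so by (8) the pair $(S,T)$ is too. Its ratio is the one in (7), and Theorem 1 gives $\tau\le\rho$. Now fix $Z$ for which this ratio is at least $(1-\delta/2)\tau$.

Sample $(a^0,a^1)$ from $(S,S')$, and consider the random instance $\mathcal A_i=\{a_i^0,a_i^1\}$. By Lemma 4 i), there are a fixed $b\in\{0,1\}^n$ and a fixed message vector $\sigma$ such that all agents rest at $\big((a_i^{b_i})_i,\sigma\big)$ with probability at least $p=2^{-n(s+1)}$. Exchanging $a_i^0$ with $a_i^1$, for any $i$, preserves both the instance and the joint distribution. We may therefore assume $b=0$.

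Let $W_i$ consist of the pairs $(a,o_i)$ such that agent $i$, with action set $\{a_i,o_i\}$, rests at $(a,\sigma)$. Let $\varphi(a)$ be the probability that all agents rest at $(a,\sigma)$, conditionally on $a^0=a$. Since $\mathbb E\varphi\ge p$ and $\varphi\le1$, we have $\mathbb P(\varphi\ge p/2)\ge p/2$.

Now sample $(a,o)$ from $(S,T)$. By (8), each pair $(a,o_i)$ is distributed as $(a^0,a_i^1)$, so $w_i(a)\ge\varphi(a)$ for all $i$. The first hypothesis of Lemma 2 thus holds with $L=2n(s+1)$. Choose $0<\varepsilon\le\min\{1/2,\mathbb EZ\}$ so small that

$$\frac{\mathbb E\,c(|S|)-\varepsilon c_{\max}}{\mathbb E\,c(|T|)+2n\varepsilon c_{\max}}\ge(1-\delta)\tau .$$

The second hypothesis holds if we set $\gamma=\varepsilon^3/(4n^2)$. Lemma 2 gives an instance $\mathcal A_i=\{a_i,o_i\}$ with $\mathrm{OPT}>0$ in which all agents rest at $(a,\sigma)$ and $C(a)\ge(1-\delta)\tau\,\mathrm{OPT}$. Lemma 4 ii) completes the proof. ∎

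The proof also bounds the price of anarchy of uncoupled games in which a strategy consists of an action and an $s$-bit message, provided that every instance has a pure equilibrium. One reads "rests" as "plays a best response".

## IV. Special Case: Power Cost Functions

In this section, we evaluate both limits for $c(j)=j^d$. Let $k$ be the least integer with $k!>2^d-1$, write $t_+=\max\{t,0\}$, and define

$$G_d=\sum_{j\ge1}2^{(j-k)_+}\frac{j^d}{j!}.$$

For fixed $t>0$, Stirling's formula gives $\ln\big(\lceil td/\ln d\rceil!\big)=(t+o(1))d$. In particular, $k=(\ln2+o(1))\,d/\ln d$.

**Theorem 4.** *Let $c(j)=j^d$. For every sufficiently large $d$ there is $n_0(d)$ such that, for all $n\ge n_0(d)$,*
$$\frac{G_d}{40k}\le\tau(n,c)\le\rho(n,c)\le8G_d .$$
*As $d\to\infty$, uniformly over such $n$, both $\tau(n,c)$ and $\rho(n,c)$ equal*
$$B_d\cdot2^{(1-\ln2+o(1))\,d/\ln d}.$$

*Proof.* Fix $\eta\in(0,\ln3-1)$ and put $M=\lceil(1+\eta)d/\ln d\rceil$. Write $\Delta_b=(b+1)^d-b^d$. For large $d$ we have $3\le k\le M$ and $M!\le\Delta_2$.

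**Upper bound.** Take a maximizing pair in Theorem 1 and put $D=\mathbb E|T|^d$. For $j\ge0$ define

$$h_j=\frac{\mathbb P(|S|=j)}D,\qquad t_j=\frac{\mathbb E[|T|\,\mathbf 1_{|S|=j}]}D,\qquad y_j=\frac{\mathbb E[|T|^d\,\mathbf 1_{|S|=j}]}D,\qquad u_j=\frac{\mathbb E[|S\setminus T|\,\mathbf 1_{|S|=j}]}D .$$

Then $\rho=\sum_jj^dh_j$, $\sum_jy_j=1$ and $0\le u_j\le jh_j$. Equation (5) reads

$$u_{j+1}=u_j+t_j-jh_j\qquad(j\ge0).\tag{9}$$

*Loads up to $M$.* By convexity, $t^d\ge(t-b)\Delta_b$ for all integers $t,b\ge0$. Hence $t_j\le bh_j+y_j/\Delta_b$, and (9) gives

$$u_{j+1}\le u_j-(j-b)h_j+y_j/\Delta_b .\tag{10}$$

Put $g_j=(j-1)!\,u_j$, so that $g_1=t_0\le y_0$. For $j\ge b\ge1$, inserting $h_j\ge u_j/j$ in (10) yields

$$g_{j+1}\le b\,g_j+j!\,y_j/\Delta_b .$$

We use $b=1$ for $j<k$, where $j!\le\Delta_1$, and $b=2$ for $k\le j\le M$, where $j!\le\Delta_2$. Induction gives
$$g_j\le2^{(j-k)_+}\sum_{l<j}y_l\le2^{(j-k)_+}\qquad(1\le j\le M).$$

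For $3\le j\le M$, inequality (10) with $b=2$ and $u_{j+1}\ge0$ gives $(j-2)h_j\le u_j+y_j/\Delta_2$. Therefore
$$j!\,h_j\le3g_j+1\le4\cdot2^{(j-k)_+}.$$
For $j\in\{1,2\}$ we have $j!\,h_j=jh_j\le\mathbb E|S|/D=\mathbb E|T|/D\le1$. Consequently,

$$\sum_{j\le M}j^dh_j\le4G',\qquad\text{where}\quad G'=\sum_{j=1}^M2^{(j-k)_+}\frac{j^d}{j!}.\tag{11}$$

*Loads above $M$.* Put $\xi_j=jh_j-u_j\ge0$. Then (9) becomes $(j+1)h_{j+1}=t_j+\xi_{j+1}-\xi_j$. Multiply by $(j+1)^{d-1}$ and sum over $j\ge M$. Only finitely many terms are nonzero, and each $\xi_j$ receives a nonpositive coefficient. With Hölder's inequality we obtain

$$\sum_{j>M}j^dh_j\le\sum_{j\ge M}(j+1)^{d-1}t_j\le e^{d/M}\,\frac{\mathbb E[|S|^{d-1}|T|]}D\le e^{d/M}\rho^{1-1/d}.\tag{12}$$

One of the sums in (11) and (12) is at least $\rho/2$, so
$$\rho\le\max\big\{8G',\,(2e^{d/M})^d\big\}.$$
Now $2e^{d/M}\le2d^{1/(1+\eta)}$, whereas $G'\ge M^d/M!\ge(M/3)^d$. For large $d$ the maximum is therefore $8G'$. Thus, for every $n$,

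$$\rho\le8G'\le\min\big\{8G_d,\ 8e\,2^{M-k}B_d\big\}.\tag{13}$$

**Lower bound.** Put $\lambda=1-1/k$ and $\omega=\lambda^k2^{-k}/k$. For $n>2$, let $Z=\Lambda/n$, where
$$\mathbb P(\Lambda=\lambda)=Ae^{\lambda},\qquad\mathbb P(\Lambda=2)=A\omega e^2,$$
and $A$ is the normalizing constant. Let $H_j=\lambda^j+\omega2^j$. We always have $\ell(j)\le2$. As $n\to\infty$, the Poisson limit gives

$$\mathbb P(X=j)\to\frac{AH_j}{j!},\qquad\ell(j)\to\frac{H_{j+1}}{H_j}.$$

For $j\le k$ we have $H_{j+1}-H_j=\omega2^j-\lambda^j/k\le0$, so the limit of $\ell(j)$ is at most one. Since $\lambda^k\ge1/4$, we also have

$$\frac{2^{(j-k)_+}}{4k}\le H_j\le2\cdot2^{(j-k)_+}\qquad(j\ge0).$$

Fatou's lemma gives $\liminf_n\mathbb EX^d\ge AG_d/(4k)$.

The envelope $\bar c$ is the linear interpolation of $c$, so $\bar c\le1$ on $[0,1]$ and $\bar c\le2^d$ on $[0,2]$. The distribution of $X$ converges in total variation, and $\bar c(\ell(\cdot))$ is bounded and converges pointwise. Hence

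$$\lim_n\frac{\mathbb E\,\bar c(\ell(X))}A\le2e+2^{d+1}\sum_{j>k}\frac{2^{j-k}}{j!}\le2e+\frac{2^{d+1}}{k!}\sum_{l\ge1}\Big(\frac2{k+1}\Big)^l\le2e+4<10,$$

where we used $k\ge3$ and $k!>2^{d-1}$. It follows that $\tau(n,c)\ge G_d/(40k)$ for all large $n$.

**Asymptotics.** Let $K=\lfloor d/\ln d\rfloor$ and $P_j=j^d/j!$. For $1\le j<K$ and large $d$,

$$\frac{P_{j+1}}{P_j}\ge\frac{e^{d/(j+1)}}{j+1}\ge\ln d\ge2 .$$

Hence $\sum_{j<K}P_j\le P_K$, and the terms with $j\ge K$ carry at least half of $\sum_jP_j=eB_d$. This gives $G_d\ge2^{K-k}B_d$. Combining with (13),

$$\frac{2^{K-k}}{40k}\le\frac{\tau(n,c)}{B_d}\le\frac{\rho(n,c)}{B_d}\le8e\,2^{M-k}.$$

Since $k=(\ln2+o(1))d/\ln d$ and $\eta$ can be taken arbitrarily small, the claim follows. ∎

Theorem 3 with $\delta=1/2$ now gives the following.

**Corollary 2.** *Let $c(j)=j^d$, with $d$ sufficiently large and $n\ge n_0(d)$. There is $\gamma=\gamma(n,d)>0$ such that, on $m$ identical resources, every self-stabilizing algorithm with $s$-bit messages and $s+1\le\gamma m$ satisfies*
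$$\mathrm{APX}\ge\frac{\rho(n,c)}{640k}=B_d\cdot2^{(1-\ln2+o(1))\,d/\ln d}.$$

In this regime, messages of sublinear length improve on the optimal distribution rule by a factor of at most $O(d/\ln d)$. Approaching the Bell number requires $\Omega(m)$ bits. This is consistent with the taxes of [6], which use one parameter per resource, computed from all the action sets.

## V. Conclusions

For general action sets and large systems, the optimal price of anarchy of distribution rules is the exact limit of uncoupled cost design and of message-free self-stabilizing algorithms. Locality, separability, anonymity and memoryless best responses all come without worst-case loss. What limits these methods is that no agent knows the options of the others. For power costs this loss is unbounded relative to centralized polynomial-time algorithms, and sublinear messages recover little of it.

Two questions remain open. We have not determined the exact limit for sublinear messages, which lies between $\tau$ and $\rho$. We also do not know whether Theorem 2 holds for convex costs when every action is a single resource.

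## Appendix

*Proof of Lemma 1.* Write $\|g\|_\varepsilon=(\mathbb E_\nu g^\varepsilon)^{1/\varepsilon}$. Since $g^\varepsilon\ge g$ when $0\le g\le1$, it suffices to prove

$$\mathbb E_\nu\ln Qg\ge\ln\|g\|_\varepsilon\tag{14}$$

for all $g\ge0$. By adding a constant and letting it tend to zero, we may assume $g>0$.

First take one coordinate, and normalize so that $\mathbb E_\nu g=1$. Then $Qg=(1-\varepsilon)g+\varepsilon$. For $t>0$ put $w=(1-\varepsilon)t+\varepsilon$ and

$$\psi(t)=\ln w-\frac{t^\varepsilon-1}\varepsilon+\varepsilon(t-1),\qquad\text{so that}\qquad\psi'(t)=\frac{1-\varepsilon}w+\varepsilon-t^{\varepsilon-1}.$$

We use the weighted AM–GM inequality in two cases.

- If $t\ge1$, then $w\le t$, and $(1-\varepsilon)/w+\varepsilon\ge w^{\varepsilon-1}\ge t^{\varepsilon-1}$.
- If $t\le1$, then $t^{1-\varepsilon}\le w\le1$, and $(1-\varepsilon)/w+\varepsilon\le1/w\le t^{\varepsilon-1}$.

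Hence $\psi\ge\psi(1)=0$. Taking the expectation of $\psi(g)$ gives

$$\mathbb E_\nu\ln Qg\ge\frac{\mathbb E_\nu g^\varepsilon-1}\varepsilon\ge\ln\|g\|_\varepsilon .$$

For several coordinates, write $u=(u',u'')$, where $u''$ is the last coordinate, and factor $Q=Q'Q''$ accordingly. Put $h(u'')=\|g(\cdot,u'')\|_\varepsilon$. The functional $\|\cdot\|_\varepsilon$ is concave on nonnegative functions, by the reverse Minkowski inequality. Together with the induction hypothesis, this gives for each $u''$

$$\mathbb E_{u'}\ln Qg(u',u'')\ge\ln\|Q''g(\cdot,u'')\|_\varepsilon\ge\ln Q''h(u'').$$

Average over $u''$ and apply the one-coordinate case to $h$. Since $\|h\|_\varepsilon=\|g\|_\varepsilon$, this proves (14). ∎

*Proof of Lemma 4.* Start from a joint state $(q_1,\dots,q_n)$ that displays $(a,\sigma)$. Until some display changes, every agent receives a constant input and the agents evolve independently. The probability that $(a,\sigma)$ is displayed forever is therefore $\prod_ip_i(q_i)$.

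**i)** Run the algorithm from any initial state. Almost surely there is a time after which the display never changes. There are countably many pairs consisting of a time and a joint state. So, for one such pair, with positive probability the process is in that state at that time and its display never changes afterwards. By the Markov property, $\prod_ip_i(q_i)>0$ for this joint state, and all agents rest at its display.

**ii)** Let $p_i^*$ be the supremum of $p_i$ over the states that display $(a_i,\sigma_i)$, and fix a state $q$ with $p_i(q)>0$. Let $p_i^t(q)$ be the probability that the display does not change during the first $t$ steps under the constant input. The Markov property gives $p_i(q)\le p_i^t(q)\,p_i^*$. As $t\to\infty$ we have $p_i^t(q)\to p_i(q)>0$, so $p_i^*=1$. This holds for every agent, and hence $\prod_ip_i(q_i)$ can be made arbitrarily close to one. ∎
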